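# A Short Proof of the Milgrom–Roberts Theorem on Adaptive and Sophisticated Learning

Claude

*Autonomous unpublished manuscript*

Milgrom and Roberts (1991) showed that, in a compact continuous game with just one serially undominated profile, three properties of a path of play are equivalent: convergence to that profile, consistency with adaptive learning, and consistency with sophisticated learning. We give a short, self-contained proof. The limits of the players' choices *and forecasts* form a set whose members are all undominated against the set itself, and no round of elimination can remove any part of such a set. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

When repeated play of a game leads to equilibrium, one would like to know whether the credit belongs to the players' learning rule or to the game. The early literature could not easily separate the two, because it treated one rule at a time. Cournot (1838) had each firm respond to its rival's latest output, and Brown (1951) had each player respond to the whole empirical record.

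Milgrom and Roberts (1991) (hereafter MR) replaced particular rules with two weak conditions on the path of play. An "adaptive" learner eventually makes only choices that can be nearly justified by the others' recent behavior. A "sophisticated" learner may also appeal to forecasts of how the others will respond to that behavior, how they will respond to those responses, and so on to any depth. The main result of MR, their Theorem 7, concerns games in which a single profile survives iterated elimination of strongly dominated strategies. In these games, each condition is necessary and sufficient for convergence to that profile.

Their proof follows the elimination round by round. For a fixed tolerance $\varepsilon>0$, an induction on the number of rounds, with an induction on the depth of forecasting inside it, shows that play eventually survives $k$ rounds of approximate elimination. One must then pass from approximate to exact elimination, which requires two further facts that MR state without proof. We know of no other proof of the full theorem.

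There is a familiar way to avoid counting rounds. If each member of a set can be justified by the set itself, then the whole set survives. This is the idea behind the best response sets of Bernheim (1984) and Pearce (1984), and it is an elementary part of the fixed point theory of Tarski (1955); see Apt and Zvesper (2010). It also appears in work on learning. Esponda and Pouzo (2025) show that, when players with possibly misspecified models learn from past actions, the actions played or approached infinitely often lie in the largest self-justified set. Nisan and Zerah (2026, Lemma 4.1) show that the actions which "domination-avoiding" agents use with nonvanishing frequency in a finite game are not purely dominated against one another. These two papers are the closest to ours in method.

For sophisticated learners, however, the limit points of play need *not* justify one another, since a player can go on responding to a forecast that never comes true. Our contribution is to take limits of the plays and the forecasts together, letting the date grow and the tolerance shrink at once. Each forecast is justified by plays and other forecasts, and so is each late play. The combined limit set therefore justifies itself exactly. The nested inductions and the approximate elimination process are no longer needed.

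Section 1 contains the definitions and the entire proof, which relies only on elementary properties of compact metric spaces. In Section 2 we recover Theorem 5 and Corollary 6 of MR, the first with a date that is independent of the number of rounds. Section 3 gives two examples, and Section 4 compares the proofs.

## 1. Formulation and Main Theorems

Let $N$ be a finite set of players. Player $n$ has a nonempty compact metric space of strategies $S_n$ and a continuous payoff function $\pi_n$ on $S=\times_{n\in N}S_n$. We give $S$ the maximum metric $d$. Payoffs extend by integration to the set $\Delta(S_n)$ of mixed strategies. Because $\pi_n$ is uniformly continuous, both $\max_{b\in S_n}\pi_n(b,z)$ and, for any fixed $y\in\Delta(S_n)$, the payoff $\pi_n(y,z)$ are continuous in the opposing profile $z$.

For $T\subseteq S$, write $T_n$ for its $n$th projection and $T_{-n}=\times_{j\ne n}T_j$. The definitions of dominance and learning that follow are those of MR.

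**DEFINITION.** For $\varepsilon\ge0$ and $T\subseteq S$, let $U^\varepsilon(T)=\times_{n\in N}U_n^\varepsilon(T)$, where

$$U_n^\varepsilon(T)=\{x_n\in S_n\mid(\forall y\in\Delta(S_n))(\exists z\in T_{-n})\ \ \pi_n(x_n,z)+\varepsilon\ge\pi_n(y,z)\}.$$

Let $U^{\varepsilon k}(S)$ be the result of applying $U^\varepsilon$ to $S$ a total of $k$ times, and let $U^{\varepsilon\infty}(S)=\bigcap_{k\ge0}U^{\varepsilon k}(S)$. The members of $U^{0\infty}(S)$ are the *serially undominated* profiles.

A profile $z$ that serves for $T$ and $\varepsilon$ still serves when either is enlarged. Thus $U^\varepsilon(T)$ grows with both $T$ and $\varepsilon$, a property we call *monotonicity*.

**LEMMA 1.** *If $T\subseteq U^\varepsilon(T)$, then $T\subseteq U^{\varepsilon\infty}(S)$.*

*Proof.* We have $T\subseteq S$, and $T\subseteq U^{\varepsilon k}(S)$ implies $T\subseteq U^\varepsilon(T)\subseteq U^{\varepsilon,k+1}(S)$. ∎

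A path of play $\{x(t)\}$ assigns a profile to each date. The dates form an unbounded subset of $[0,\infty)$, so time may be discrete or continuous. For dates $\tau<t$, let $H(\tau,t)=\{x(s)\mid\tau\le s<t\}$ be the recent history. The *forecasts* built on this history are the members of $F^{\varepsilon\infty}(\tau,t)=\bigcup_{k\ge0}F^{\varepsilon k}(\tau,t)$, where

$$F^{\varepsilon0}(\tau,t)=U^\varepsilon\big(H(\tau,t)\big),\qquad F^{\varepsilon,k+1}(\tau,t)=U^\varepsilon\big(H(\tau,t)\cup F^{\varepsilon k}(\tau,t)\big).\tag{1}$$

**DEFINITIONS.** The path is *consistent with adaptive learning* if, for every $\varepsilon>0$ and every date $\tau$,

$$x(t)\in U^\varepsilon\big(H(\tau,t)\big)\quad\text{for all sufficiently large }t.\tag{2}$$

It is *consistent with sophisticated learning*[1] if, for every $\varepsilon>0$ and every date $\tau$,

$$x(t)\in U^\varepsilon\big(F^{\varepsilon\infty}(\tau,t)\big)\quad\text{for all sufficiently large }t.\tag{3}$$

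We now pool plays and forecasts. For $m=1,2,\ldots$, let $A^m=\times_nA^m_n$ be the smallest product set that contains

- every play $x(t)$ with $t\ge m$, and
- every forecast in $F^{\varepsilon\infty}(\tau,t)$ with $0<\varepsilon\le1/m$ and $m\le\tau<t$.

Both lists shrink as $m$ grows, so $A^1\supseteq A^2\supseteq\cdots$. Let $L_n=\bigcap_m\operatorname{cl}A_n^m$, where cl denotes closure, and let $L=\times_nL_n=\bigcap_m\operatorname{cl}A^m$.

**THEOREM 2.** *If $\{x(t)\}$ is consistent with adaptive or with sophisticated learning, then $d(x(t),L)\to0$ and $L\subseteq U^0(L)$. Consequently, $L\subseteq U^{0\infty}(S)$.*

*Proof.* Every accumulation point of $x(t)$ as $t\to\infty$ lies in $L$. Since $S$ is compact, $L$ is nonempty and $d(x(t),L)\to0$.

Fix $m$. When $\varepsilon\le1/m$ and $\tau\ge m$, every set to which $U^\varepsilon$ is applied in (1), (2), or (3) is a subset of $A^m$. By monotonicity, the product set $U^{1/m}(A^m)$ therefore contains all the forecasts listed for $A^m$, by (1), and all sufficiently late plays, by (2) or (3). Hence

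$$A^l\subseteq U^{1/m}(A^m)\quad\text{for some }l\ge m.\tag{4}$$

Now let $a\in L$. By (4), for each $m$ there is a profile $a^m\in U^{1/m}(A^m)$ with $d(a^m,a)<1/m$. Given $n$ and $y\in\Delta(S_n)$, there are then profiles $z^m\in A^m_{-n}$ with

$$\pi_n(a^m_n,z^m)+1/m\ge\pi_n(y,z^m).$$

A subsequence of $\{z^m\}$ converges to some $z$, and $z\in L_{-n}$ because the sets $A^m_j$ decrease with $m$. By continuity, $\pi_n(a_n,z)\ge\pi_n(y,z)$. Since $n$ and $y$ were arbitrary, $a\in U^0(L)$. The last assertion follows from Lemma 1. ∎

**THEOREM 3** (MR, Theorem 7). *If $U^{0\infty}(S)=\{\bar x\}$, the following are equivalent:*

(i) *$x(t)\to\bar x$;*

(ii) *$\{x(t)\}$ is consistent with adaptive learning;*

(iii) *$\{x(t)\}$ is consistent with sophisticated learning.*

*Proof.* By Theorem 2, each of (ii) and (iii) implies (i).

For the converse, let $b_n$ maximize $\pi_n(\cdot,\bar x_{-n})$ on $S_n$. No mixture does better, so $b\in U^0(\{\bar x\})\subseteq U^{0,k+1}(S)$ for every $k\ge0$. Thus $b=\bar x$, and the continuous functions

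$$r_n(x)=\max_{c\in S_n}\pi_n(c,x_{-n})-\pi_n(x)$$

all vanish at $\bar x$.

Assume (i), and fix $\varepsilon>0$ and $\tau$. Choose a date $s\ge\tau$ so late that $r_n(x_n(t),x_{-n}(s))\le\varepsilon$ for all $n$ and all $t\ge s$. Then

$$x(t)\in U^\varepsilon(\{x(s)\})\quad\text{for all }t\ge s.\tag{5}$$

For $t>s$, we have $x(s)\in H(\tau,t)$. Applying (5) at date $s$, we also have $x(s)\in U^\varepsilon(\{x(s)\})\subseteq F^{\varepsilon0}(\tau,t)$. So (5) and monotonicity yield both (2) and (3). ∎

[1] MR begin the union defining $F^{\varepsilon\infty}$ at $k=1$, which gives the same set because $F^{\varepsilon0}\subseteq F^{\varepsilon1}$. They also state sophisticated learning in a second form, with $x(t)\in F^{\varepsilon\infty}(\tau,t)$ in place of (3). Our results hold for that form too. It is implied by (2), and it makes every sufficiently late play one of the forecasts listed for $A^m$, which gives (4).

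## 2. Games with Many Serially Undominated Profiles

Theorem 2 does not assume that only one profile survives. It therefore yields the conclusions that MR reach for general games, although our proof of Theorem 3 did not need them. Their Theorem 5 gives, for each $\varepsilon>0$ and each $k$, a date after which play lies in $U^{\varepsilon k}(S)$. In fact, one date serves for every $k$.

**COROLLARY 4.** *If $\{x(t)\}$ is consistent with adaptive or with sophisticated learning and $\varepsilon>0$, then $x(t)\in U^{\varepsilon\infty}(S)$ for all sufficiently large $t$.*

*Proof.* Choose $\delta>0$ so that no player's payoff differs by more than $\varepsilon$ between profiles less than $\delta$ apart, and let $V=\{x\in S\mid d(x,L)<\delta\}$. Given $x\in V$, take $a\in L$ with $d(x,a)<\delta$. By Theorem 2, for each $n$ and $y\in\Delta(S_n)$ there is $z\in L_{-n}\subseteq V_{-n}$ with

$$\pi_n(x_n,z)+\varepsilon\ge\pi_n(a_n,z)\ge\pi_n(y,z).$$

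Thus $V\subseteq U^\varepsilon(V)$, and Lemma 1 gives $V\subseteq U^{\varepsilon\infty}(S)$. By Theorem 2, play eventually stays in $V$. ∎

**COROLLARY 5** (MR, Corollary 6). *Under either kind of learning, if each player $n$ uses $a_n$ at arbitrarily late dates, then the profile $a$ is serially undominated. If the game is finite, every sufficiently late play is serially undominated.*

*Proof.* Each $a_n$ belongs to every $A^m_n$, so $a\in L\subseteq U^{0\infty}(S)$. In a finite game, $d(x(t),L)\to0$ forces $x(t)\in L$ for all large $t$. ∎

## 3. Examples

The first example shows why $L$ has to include the forecasts. The second shows that the passage from approximate to exact elimination, which our proof avoids, is more than a formality.

**EXAMPLE 1: PERSISTENT MISCOORDINATION.** Consider the Battle of the Sexes, in which two players choose between $\alpha$ and $\beta$, earning positive payoffs if they match and zero otherwise. Let $x(t)=(\beta,\alpha)$ at every date. As MR observe, this path is consistent with sophisticated learning. Indeed, $(\alpha,\beta)\in F^{\varepsilon0}(\tau,t)$, so $F^{\varepsilon1}(\tau,t)=U^\varepsilon(S)=S$.

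The only limit point of play is $(\beta,\alpha)$, and $U^0(\{(\beta,\alpha)\})=\{(\alpha,\beta)\}$. Lemma 1 therefore does not apply to the limit set of play. It does apply to $L$, which here is all of $S$.

**EXAMPLE 2: A NONCOMPACT GAME.** Let $S_1=\{0,1\}$ and $S_2=(0,1]$, with $\pi_1(x)=x_1x_2$ and $\pi_2(x)=x_2(x_2-1)$. Then $U^0(S)=U^{0\infty}(S)=\{(1,1)\}$. Consider the path $x(t)=(0,1/t)$ for $t=1,2,\ldots$. Against the preceding play, each player falls short of a best reply by at most $1/(t-1)$. The path is thus consistent with adaptive learning, yet it does not converge to $(1,1)$.

The round-by-round part of MR's argument uses only monotonicity and remains valid here. What fails is the final step: $(0,1)$ belongs to $U^\varepsilon(S)$ for every $\varepsilon>0$ but not to $U^0(S)$.

## 4. Discussion

The simplification lies in the proof that learning implies convergence. MR use one induction to show that the sets $U^{\varepsilon k}(S)$ decrease (their Lemma 2) and two nested inductions to show that play enters each of them (their Theorem 5). They then invoke the compactness of every $U^{\varepsilon k}(S)$ and the identity

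$$\bigcap_{\varepsilon>0}U^{\varepsilon k}(S)=U^{0k}(S).$$

Neither of these is proved in their paper, and the natural proof of each is another induction with a limiting argument at every step.

Section 1 replaces all of this with the inclusion (4), one passage to the limit in a payoff inequality, and the one-line induction of Lemma 1. It makes no use of $U^{\varepsilon k}(S)$ for positive $\varepsilon$, and it never needs to know that the sets $U^{0k}(S)$ are closed or nested. The passage to the limit is of a kind that is standard in the study of iterated elimination in compact games (Bernheim, 1984; Dufwenberg and Stegeman, 2002). What we believe to be new is its application to the pooled sets $A^m$. For the converse, we follow MR's continuity argument and supply the standard verification, which they leave implicit, that $\bar x$ is a Nash equilibrium.

MR emphasize that their Theorem 5 rests on monotonicity and needs no topology. The same is true of (4), from which their theorem follows directly: if $m\ge1/\varepsilon$ and $A^m\subseteq U^{\varepsilon k}(S)$, as holds for $k=0$, then $A^l\subseteq U^{\varepsilon,k+1}(S)$ for some $l\ge m$.

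Finally, the proof shows why the depth of the players' reasoning does not matter. The only property of the forecast sets $F=F^{\varepsilon\infty}(\tau,t)$ used in Theorem 2 is

$$F\subseteq U^\varepsilon\big(H(\tau,t)\cup F\big).$$

That theorem therefore holds for any family of forecast sets with this property, including families whose forecasts cannot be traced back to observed play in finitely many steps. For instance, the players may also entertain a pure Nash equilibrium that none of them has ever played.
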